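# A Short Proof of the Continuous Limit Theorem for Nonsmooth Linearized ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Zhou, Li and Sun (2019) identified the continuous limit of linearized ADMM as a differential inclusion. Their derivation presupposes that the iterates and their difference quotients converge. For closed proper convex objectives and the standard initialization, we obtain their conclusion under that presupposition in a few lines, from one subgradient inequality. Summing the same inequality proves, without the presupposition, that the iterates converge uniformly on bounded time intervals. This second statement requires the limiting ratio of the proximal and penalty parameters to exceed $(2+\alpha)\|A\|^2/4$, where $A$ is the constraint matrix and $\alpha\in(0,2)$ is the relaxation parameter. An example shows that the bound is necessary for this class of objectives. No smoothness or constraint qualification is needed.

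## 1. Introduction

We study the problem of minimizing $F(x)=f(x)+g(Ax)$, where $A\in\mathbb R^{m\times d}$ and $f,g$ are convex and possibly nonsmooth. Linearized ADMM with penalty parameter $\rho$, proximal parameter $\tau$ and relaxation parameter $\alpha$ is the iteration

$$x_{k+1}=\operatorname{prox}_{f/\tau}\Big(x_k-\frac\rho\tau A^\top(Ax_k-z_k+u_k)\Big),\tag{1a}$$

$$z_{k+1}=\operatorname{prox}_{g/\rho}\big(\alpha Ax_{k+1}+(1-\alpha)z_k+u_k\big),\tag{1b}$$

$$u_{k+1}=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}.\tag{1c}$$

Put $t=k/\rho$, and let $\rho\to\infty$ with $\tau/\rho\to c$. The main theorem of Yuan et al. (2019), their Theorem 5, says that the continuous limit of $x_k$ satisfies

$$0\in\partial F(X(t))+M\dot X(t),\qquad M=cI+\frac{1-\alpha}{\alpha}A^\top A.\tag{2}$$

Their argument substitutes the optimality conditions into one another and takes limits term by term. Besides the existence of the limit, it leaves two points open when subgradients are unbounded. The inclusion $u_k\in\rho^{-1}\partial g(z_k)$ does not by itself force $u_k\to0$, and the graph of $\partial f+A^\top\partial g$ need not be closed.

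We work with function values instead. The optimality conditions give one scalar inequality, (4) below, in which $f$ and $g$ are tested at two different points. Its limit is the definition of the inclusion (2), so no limit of sets is taken. Its sum over $k$ proves convergence, because the gap between the two test points can be chosen so that the terms containing the multiplier telescope. The proof is in Section B.1 and uses only the preliminaries of Section A.

### 1.1. Related Work

**Continuous limits of ADMM.** The closest work is Yuan et al. (2019). Derivations that also assume a limiting trajectory appear in França et al. (2018a; 2018b) and Guo et al. (2023). Zhou et al. (2020) prove convergence, including for stochastic variants, when $f$ and $g$ have several derivatives. We know of no earlier proof that (1) converges to (2) for general closed convex objectives.

**Product formulas.** Lions & Mercier (1979) relate Douglas–Rachford splitting to the evolution equation of a maximal monotone sum. Kato & Masuda (1978) prove a Trotter formula for convex functions without a constraint qualification. We use neither result. Comparing a discrete variational inequality with a continuous one is an established method; see Nochetto et al. (2000) and Clément & Maas (2011).

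**ADMM with a fixed penalty.** Our variable $z_k+u_k$ is the Douglas–Rachford variable of Eckstein & Bertsekas (1992). Our energy is the usual one for ADMM (He & Yuan, 2012; Fang et al., 2015), centered at a moving point. The constant $(2+\alpha)/4$ is known from the study of convergence as $k\to\infty$ with indefinite proximal terms (Jiang et al., 2017; He et al., 2020, for $\alpha=1$).

### 1.2. Notation and Setting

Write $\Delta x_k=x_{k+1}-x_k$ and $\operatorname{prox}_\varphi(x)=\arg\min_y\{\varphi(y)+\frac12\|y-x\|^2\}$. For symmetric $P$, write $\|x\|_P^2=\langle Px,x\rangle$, even when $P$ is indefinite.

We take the statements of Yuan et al. from the proofs in their appendix, and work in the following general convex setting.

**Assumption 1.** The functions $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ are closed and convex, $\operatorname{dom}F\ne\emptyset$, and $0<\alpha<2$. The iteration starts from $x_0\in\overline{\operatorname{dom}F}$, $z_0=Ax_0$, $u_0=0$.

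The next definition makes explicit the kind of limit that Yuan et al. use in passing from their (19) to their (20).

**Definition 2 (Limit with derivatives).** Let $(X,Z,U)$ be a locally absolutely continuous curve on $[0,\infty)$ starting at $(x_0,z_0,u_0)$. It is a *limit with derivatives* of the iterates if, for a.e. $t$ and $k=\lfloor\rho t\rfloor$,

$$(x_k,z_k,u_k)\to(X,Z,U)(t),\qquad \rho(\Delta x_k,\Delta z_k,\Delta u_k)\to(\dot X,\dot Z,\dot U)(t).$$

## 2. Main Results

### 2.1. Linearized ADMM and Gradient-Based ADMM

**Theorem 3.** *Under Assumption 1, consider (1) as $\rho\to\infty$ and $\tau/\rho\to c\in(0,\infty)$.*

*(a) Every limit with derivatives has $Z=AX$ and $U=0$, and satisfies (2) for a.e. $t$.*

*(b) If $c>\frac{2+\alpha}{4}\|A\|^2$, then $M\succ0$, the inclusion (2) has a unique solution $X$ with $X(0)=x_0$, and*

$$\max_{0\le k\le\rho T}\|x_k-X(k/\rho)\|\to0\qquad\text{for every }T>0.$$

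Part (a) is the statement derived by Yuan et al., for every $c>0$. Part (b) does not assume that any limit exists. Its range includes the customary choice $\tau\ge\rho\|A\|^2$.

Gradient-based ADMM replaces (1a) by

$$x_{k+1}=x_k-\tau^{-1}\big(\nabla f(x_k)+\rho A^\top(Ax_k-z_k+u_k)\big).$$

The next two results correspond to Theorems 6 and 8 of Yuan et al.

**Theorem 4.** *If in addition $f$ is real-valued and differentiable, Theorem 3 holds for gradient-based ADMM.*

**Proposition 5.** *Under Assumption 1, let $M\succ0$ have largest and smallest eigenvalues $\kappa_1^2$ and $\kappa_d^2$. Let $x^*$ minimize $F$, and put $K=\frac12\kappa_1^2\|x_0-x^*\|^2$. The solution of $0\in\partial F(X)+M\dot X$ starting at $x_0$ satisfies, for $t>0$,*

$$\|X(t)-x^*\|\le\frac{\kappa_1}{\kappa_d}\|x_0-x^*\|,\qquad F(X(t))-F(x^*)\le\frac Kt,$$

$$\int_0^\infty\big(F(X)-F(x^*)\big)\,dt\le K,\qquad\int_0^\infty t\|\dot X\|^2dt\le\frac K{\kappa_d^2}.$$

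### 2.2. G-ADMM and the Range of $c$

Generalized ADMM (G-ADMM) replaces (1a) by

$$x_{k+1}=\arg\min_x\Big\{f(x)+\frac\rho2\|Ax-z_k+u_k\|^2\Big\}.$$

The same proof gives Theorem 9 of Yuan et al. We do not treat their accelerated method.

**Theorem 6.** *Under Assumption 1, let $A$ have full column rank and let $\rho\to\infty$. Both conclusions of Theorem 3 hold for G-ADMM, with $M=A^\top A/\alpha$.*

The restriction on $c$ in Theorem 3(b) can be relaxed only by restricting the objectives.

**Proposition 7.** *(a) Let $0<\alpha<2$ and $0<c\le\frac{2+\alpha}4\|A\|^2$. There are $f,g,x_0$ satisfying Assumption 1, and parameters with $\tau/\rho\to c$, such that (1) gives $\|x_{\lfloor\rho t\rfloor}\|\to\infty$ for every $t>0$.*

*(b) If $f$ and $g$ are real-valued, Theorem 3(b) holds under the weaker condition $c>\frac{|1-\alpha|}{1+|1-\alpha|}\|A\|^2$.*

## A. Preliminaries on Differential Inclusions and Convex Functions

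We use the classical well-posedness of subgradient flows (Brézis, 1973, Chapters II and III), applied in the inner product $\langle M\cdot,\cdot\rangle$.

**Subgradient flows.** Let $F$ be closed, proper and convex, and let $M\succ0$. Then $\operatorname{dom}\partial F$ is dense in $\operatorname{dom}F$. From each point of $\overline{\operatorname{dom}F}$ starts a unique *solution*: a continuous curve on $[0,\infty)$, locally Lipschitz on $(0,\infty)$, with $-M\dot X\in\partial F(X)$ a.e. The $\|\cdot\|_M$-distance between two solutions is nonincreasing, and

$$F(X(s))-F(X(t))=\int_s^t\|\dot X\|_M^2\qquad(0<s<t).$$

If $X(0)\in\operatorname{dom}\partial F$, then $X$ is Lipschitz on $[0,\infty)$ and the identity also holds for $s=0$.

**Proximal maps.** For closed proper convex $\varphi$, the map $\operatorname{prox}_{h\varphi}$ is nonexpansive. As $h\to0$, it tends to the identity on $\overline{\operatorname{dom}\varphi}$, and hence does so uniformly on compact subsets.

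The following lemma takes the place of a subdifferential sum rule.

**Lemma 8.** *Under Assumption 1, let $\mathcal L$ be a set of affine minorants of $F$ with bounded coefficients. For every $\varepsilon>0$ there is $\lambda$ such that*

$$f(x)+g(z)\ge\ell(x)-\varepsilon(1+\|x\|)-\lambda\|Ax-z\|\qquad\text{for all }x,\ z\text{ and }\ell\in\mathcal L.$$

*Proof.* Let $\mathcal S$ consist of the sums $\ell_1+\ell_2\circ A$ with $\ell_1\le f$ and $\ell_2\le g$ affine. Identify $\langle p,\cdot\rangle-\beta$ with $(p,\beta)$. The set $\mathcal S$ is convex, is stable under increasing $\beta$, and has pointwise supremum $F$. Its closure is therefore the epigraph of a closed proper convex function with conjugate $F$. Such a function equals its biconjugate (Rockafellar, 1970, Theorem 12.2), so the closure is $\operatorname{epi}F^*$, the set of all affine minorants of $F$.

Since $\mathcal L$ is bounded, finitely many members of $\mathcal S$ suffice to approximate every $\ell\in\mathcal L$ within $\varepsilon(1+\|x\|)$. Each of them satisfies

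$$f(x)+g(z)\ge\ell_1(x)+\ell_2(Ax)-\|\nabla\ell_2\|\,\|Ax-z\|.$$

Take $\lambda$ to be the largest of these $\|\nabla\ell_2\|$. $\square$

## B. Proofs for Linearized ADMM and Gradient-Based ADMM

### B.1. Proof of Theorem 3

Put

$$h=1/\rho,\qquad P=h\tau I-A^\top A,\qquad w_k=z_k+u_k,\qquad e_k=Ax_{k+1}-z_k.$$

Then $M_h:=P+A^\top A/\alpha\to M$. The updates (1) say that

$$-P\Delta x_k-A^\top(e_k+u_k)\in h\,\partial f(x_{k+1}),\qquad u_{k+1}\in h\,\partial g(z_{k+1}),\qquad\Delta w_k=\alpha e_k.\tag{3}$$

Add the subgradient inequalities for $f$ at $x_{k+1}$ and for $g$ at $z_k$. For $k\ge1$ and $a,b\in\operatorname{dom}F$, this gives

$$h\big[f(x_{k+1})+g(z_k)-f(a)-g(Ab)\big]\le-\langle P\Delta x_k+A^\top e_k,\,x_{k+1}-a\rangle-\langle u_k,\,e_k-A(a-b)\rangle.\tag{4}$$

**Proof of (a).** By (3), $e_k/h\to(\dot Z+\dot U)/\alpha$. Hence $e_k\to0$ and $Z=AX$. Take $b=a$ in (4), divide by $h$ and use lower semicontinuity. For a.e. $t$ and all $a\in\operatorname{dom}F$,

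$$F(X)-F(a)\le-\langle M\dot X+\alpha^{-1}A^\top\dot U,\,X-a\rangle-\alpha^{-1}\langle U,\,A\dot X+\dot U\rangle.\tag{5}$$

Thus $X(t)\in\operatorname{dom}F$ a.e., and (5) is exactly (2) once we know that $U=0$.

To see this, let $h\to0$ in (4) without dividing. We get $\langle U,A(a-b)\rangle\ge0$ for all $a,b\in\operatorname{dom}F$, and equality follows by symmetry. Applying this to difference quotients of $X$ gives $\langle U,A\dot X\rangle=0$. Now (5) with $a=X(t)$ reads $\langle U,\dot U\rangle\le0$. Since $U(0)=0$, we have $U=0$. $\square$

**Proof of (b).** We have $M\succ0$ because $1-1/\alpha<1/2<(2+\alpha)/4$. So $X$ exists and is unique. After translating $x$, and $z$ accordingly, we may assume that $0$ lies in the relative interior of $\operatorname{dom}F$.

Fix $T>0$, $\varepsilon\in(0,1)$ and $y\in\operatorname{dom}\partial F$. Let $Y$ be the Lipschitz solution of (2) starting at $y$. For $1\le k\le N=\lfloor T/h\rfloor$, define

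$$v_k=(1-\varepsilon)Y(kh),\qquad\xi_k=x_k-v_k,\qquad\omega_k=w_k-Av_k,\qquad D=\max_{1\le k\le N}\|\xi_k\|.$$

For $1\le k<N$, put $\eta_k=\Delta\omega_k/\alpha=e_k-A\Delta v_k/\alpha$.

Constants $C$ are independent of $h$ and $\varepsilon$. The symbols $O$ and $o$ refer to $h\to0$ with $\varepsilon$ and $y$ fixed, uniformly in the indices. In particular, $\Delta v_k=O(h)$ and $e_k=\eta_k+O(h)$.

Since $x_1=\operatorname{prox}_{f/\tau}(x_0)$ and $z_1=\operatorname{prox}_{hg}(w_1)$, the first step satisfies

$$x_1\to x_0,\qquad w_1\to Ax_0,\qquad z_1\to Ax_0.\tag{6}$$

For $1\le k<N$ we apply (4) with

$$a=v_{k+1},\qquad b=v_{k+1}-\Delta v_k/\alpha.$$

**(i) The left side of (4).** Write $Y_+=Y((k+1)h)$. Then $a=(1-\varepsilon)Y_+$ and $b=(1-\varepsilon)Y_++\varepsilon b'$, where $b'=-\Delta v_k/(\alpha\varepsilon)=O(h)$ lies in the span of $\operatorname{dom}F$. Relative to this span, $0$ is interior to $\operatorname{dom}F$, so the convex function $g\circ A$ is continuous at $0$. For small $h$, convexity gives $a,b\in\operatorname{dom}F$ and

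$$f(a)+g(Ab)\le(1-\varepsilon)F(Y_+)+\varepsilon\big(f(0)+g(Ab')\big)\le F(Y_+)+C\varepsilon.$$

For a.e. $t\le T$, the functions $\ell_t(x)=F(Y(t))-\langle M\dot Y(t),x-Y(t)\rangle$ minorize $F$, and their coefficients are bounded. Apply Lemma 8 to this family at $(x_{k+1},z_k)$ and average over $t\in[kh,(k+1)h]$. On this interval $F(Y(t))\ge F(Y_+)$. For small $h$, the point $Y(t)$ is within $C\varepsilon$ of $v_{k+1}$, and the average of $M\dot Y$ is within $C\varepsilon$ of $M_h\Delta v_k/h$. So the left side of (4) is at least

$$-\langle M_h\Delta v_k,\xi_{k+1}\rangle-C\varepsilon h(1+D)-\lambda h\|\eta_k\|.$$

**(ii) The right side of (4).** Our choice of $b$ gives $e_k-A(a-b)=\eta_k$. The right side therefore equals

$$-\langle M_h\Delta v_k,\xi_{k+1}\rangle-\langle P\Delta\xi_k,\xi_{k+1}\rangle-\langle\eta_k,\,A\xi_{k+1}+u_k\rangle.$$

The first term cancels against (i). In the last term, $A\xi_{k+1}+u_k=\omega_k+\eta_k+O(h)$. Define the energy

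$$E_k=\|\xi_k\|_P^2+\alpha^{-1}\|\omega_k\|^2.$$

Expanding the squares and using $\Delta\omega_k=\alpha\eta_k$, we obtain

$$\begin{aligned}\Delta E_k+\|\Delta\xi_k\|_P^2+(2-\alpha)\|\eta_k\|^2&=2\langle P\Delta\xi_k,\xi_{k+1}\rangle+2\langle\eta_k,\omega_k+\eta_k\rangle\\&\le C\varepsilon h(1+D)+O(h)\|\eta_k\|.\end{aligned}\tag{7}$$

**(iii) Summation.** The hypothesis on $c$ provides $\delta>0$ and $\theta$, depending only on $c,\alpha,A$, such that for small $h$

$$P+\theta A^\top A\succeq\delta I,\qquad0\le4\theta<2-\alpha.\tag{8}$$

Fix $1\le n\le N$. With sums over $1\le k<n$, put

$$S^2=\|\xi_n\|^2+\sum\|\Delta\xi_k\|^2,\qquad S_A^2=\|A\xi_n\|^2+\sum\|A\Delta\xi_k\|^2,\qquad R^2=\|\omega_n\|^2+\sum\|\eta_k\|^2.$$

By (6), $E_1\to\|x_0-(1-\varepsilon)y\|_M^2$. Sum (7), using $1/\alpha\ge2-\alpha$ and $h\sum\|\eta_k\|\le\sqrt{Th}\,R$:

$$\delta S^2-\theta S_A^2+(2-\alpha)R^2\le\|x_0-y\|_M^2+C\varepsilon(1+D)+o(1)(1+R).\tag{9}$$

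If $c>\|A\|^2$, we can take $\theta=0$. In general, step (iv) shows that $S_A\le2R+o(1)$. The remaining term $(2-\alpha-4\theta)R^2$ then absorbs $o(1)R$ up to $o(1)$. Maximizing over $n$ gives

$$\delta D^2\le\|x_0-y\|_M^2+C\varepsilon(1+D)+o(1).$$

Let $h\to0$ and then $\varepsilon\to0$:

$$\limsup_{h\to0}\ \max_{1\le k\le N}\|x_k-Y(kh)\|\le\delta^{-1/2}\|x_0-y\|_M.$$

Since $\|Y(t)-X(t)\|_M\le\|y-x_0\|_M$, letting $y\to x_0$ gives the conclusion.

**(iv) The bound $S_A\le2R+o(1)$.** Put $r_k=Ax_k-z_k$. For $k\ge1$, monotonicity of $\partial g$ gives $\|\Delta z_k\|^2\le\langle\Delta w_k,\Delta z_k\rangle=\alpha\langle e_k,\Delta z_k\rangle$. As $\alpha<2$,

$$\|r_{k+1}\|=\|e_k-\Delta z_k\|\le\|e_k\|.$$

Also $r_1=o(1)$ by (6), and $\|z_n-Av_n\|\le\|\omega_n\|+o(1)$ because $z_n=\operatorname{prox}_{hg}(w_n)$. Now stack the $n$ identities

$$A\Delta\xi_k=(e_k-A\Delta v_k)-r_k\quad(1\le k<n),\qquad A\xi_n=(z_n-Av_n)+r_n.$$

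At most $T/h$ errors of size $O(h)$ have combined Euclidean norm $O(\sqrt h)$. So the vector of terms in parentheses and the vector of terms $\pm r_k$ each have norm at most $R+o(1)$. The triangle inequality finishes the proof. $\square$

### B.2. Proof of Theorem 4

In (3), $\partial f(x_{k+1})$ is replaced by a subgradient $p_k$ of $f$ at $x_k$. If $f$ is $L$-Lipschitz on an open ball containing $x_k$ and $x_{k+1}$, then

$$f(x_{k+1})-f(a)\le\langle p_k,x_{k+1}-a\rangle+2L\|\Delta x_k\|.$$

Thus (4) holds with the extra term $2Lh\|\Delta x_k\|$ on the right. In part (a) this term is $o(h)$, since $f$ is locally Lipschitz.

For part (b), suppose first that $f$ is globally Lipschitz, and allow any $p_k\in\partial f(x_k)$. Then (6) still holds. The extra terms add $O(\sqrt h)S+o(1)$ to the right side of (9), which is absorbed by halving $\delta$.

In general, choose an open ball $B\supset X([0,T])$. Replace $f$ by the supremum of its supporting affine functions at points of $B$. This convex function is globally Lipschitz and equals $f$ on $B$, so the solution on $[0,T]$ is unchanged. The modified iterates converge to that solution. For small $h$ they stay in $B$ up to index $N$, and hence coincide with the original iterates. $\square$

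### B.3. Proof of Proposition 5

This is the classical estimate for subgradient flows. Put $G(t)=F(X(t))-F(x^*)\ge0$. The inclusion gives $\frac{d}{dt}\frac12\|X-x^*\|_M^2\le-G$, so

$$\tfrac12\|X(t)-x^*\|_M^2+\int_0^tG(s)\,ds\le K.$$

Integrating $G(s)=G(t)+\int_s^t\|\dot X\|_M^2$ over $s\in(0,t)$ gives

$$\int_0^tG(s)\,ds=tG(t)+\int_0^ts\|\dot X(s)\|_M^2\,ds.$$

All terms are nonnegative, and the four bounds follow. $\square$

## C. Proofs for G-ADMM and the Range of $c$

### C.1. Proof of Theorem 6

G-ADMM satisfies (3) with $P=0$. Since $A$ has full column rank, (8) holds with $\theta=(2-\alpha)/8$ and some $\delta>0$. The point $x_1$ is the proximal point of $hf$ at $x_0$ for the Euclidean norm $\|A\cdot\|$, so (6) holds. Section B.1 uses nothing else about the $x$-update. $\square$

### C.2. Proof of Proposition 7

**(a)** Let $p$ be a unit vector with $A^\top Ap=\|A\|^2p$. Take $f(x)=\langle p,x\rangle$, let $g$ be the indicator function of $\{0\}$, and set $x_0=0$ and $h\tau=c-\sqrt h$. Then $z_k=0$ and $x_k=s_kp$, where $s_0=0$, $s_1=-1/\tau$ and

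$$\gamma(s_{k+1}-2s_k+s_{k-1})+(1+\alpha)s_k-s_{k-1}=0,\qquad\gamma=h\tau/\|A\|^2.$$

The characteristic polynomial $\chi(\zeta)=\gamma(\zeta-1)^2+(1+\alpha)\zeta-1$ satisfies

$$\chi(1)=\alpha>0,\qquad\chi(-1)=4\gamma-2-\alpha\le-4\sqrt h/\|A\|^2.$$

Its roots are bounded as $h\to0$, with $|\zeta_+|<1$ and $\zeta_-\le-1-2\sqrt h/c$. We have

$$s_k=s_1\frac{\zeta_+^k-\zeta_-^k}{\zeta_+-\zeta_-}.$$

At $k=\lfloor t/h\rfloor$, the factor $|\zeta_-|^k$ grows at least exponentially in $h^{-1/2}$, while $|s_1|\sim h/c$. Hence $|s_k|\to\infty$.

**(b)** The hypothesis gives $M\succ0$ and $|1-\alpha|\,\|I-AA^\top/c\|<1$. Suppose first that $f$ and $g$ are globally Lipschitz. By (3), $u_k=O(h)$ and $h\tau\Delta x_k=-A^\top r_k+O(h)$. Therefore

$$r_{k+1}=(1-\alpha)e_k+\Delta u_k=(1-\alpha)\Big(I-\frac{AA^\top}{h\tau}\Big)r_k+O(h),\qquad r_0=0.$$

It follows that $r_k$, $\Delta\xi_k$ and $\eta_k$ are $O(h)$, and that $E_n=\|\xi_n\|_M^2+o(1)$. The derivation of (7) needs only $M\succ0$. Summing (7) gives

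$$\|\xi_n\|_M^2\le\|x_0-y\|_M^2+C\varepsilon(1+D)+o(1),$$

and we conclude as in step (iii).

For general real-valued $f$ and $g$, truncate both as in Section B.2, on open balls containing $X([0,T])$ and $AX([0,T])$. For small $h$, the modified $x_k$ and $z_k=Ax_k+O(h)$ stay in these balls up to index $N$. They therefore satisfy the original conditions (3) and are the original iterates. $\square$
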